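# Covariance-Aware False Discovery Rate Control with a Doubly Logarithmic Correction in Two-Sided Gaussian Mean Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Benjamini–Hochberg (BH) procedure can fail to control the false discovery rate (FDR) for correlated two-sided Gaussian tests. For general correlation matrices, the known remedies with a guaranteed number of rejections reduce its level by at least a logarithmic factor. This paper shows that a doubly logarithmic factor suffices when the covariance matrix is known up to scale. For $d$ two-sided $z$- or $t$-tests with any correlation matrix, we construct a procedure that controls the FDR at level $\alpha$ in finite samples. On every data set it retains all but a prescribed small fraction of the rejections that BH makes at a level of order $\alpha/\log\log(d/\alpha)$. If retention is required only when BH rejects a proportion of the hypotheses that is at least a fixed power of $\alpha$, the correction is of order $\log\log(1/\alpha)$ in every dimension. Giving up a small fraction is necessary: in the same regime, retaining every BH rejection inflates the FDR by a factor of order at least $\sqrt{\log(1/\alpha)}$, even with the covariance known. The positive result covers variable selection in every linear model of full rank with more observations than variables.

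## 1 Introduction

Simultaneous two-sided tests of correlated Gaussian estimates arise throughout applied statistics, most visibly for the coefficients of a linear model. The usual error criterion is the false discovery rate (FDR), and the usual method is the step-up procedure of Benjamini and Hochberg (1995), written BH below.

BH is valid under independence and under positive regression dependence (Benjamini and Yekutieli, 2001). It was long expected to be valid for two-sided Gaussian tests with any correlation matrix. Dobriban (2026) disproved this, and Lei (2026) showed that its FDR at level $q$ can be of order $q\sqrt{\log(1/q)}$. No constant reduction of the level repairs BH, so it is natural to ask how much of its output can be saved by using the correlation matrix.

We measure this as follows. A method has *correction factor* $F$ if it controls the FDR at level $\alpha$ for all means and retains most of the rejections of BH at level $\alpha/F$, say 90% of them. Retention is required on every data set for which that BH procedure rejects at least a proportion $\theta$ of the $d$ hypotheses. The choice $\theta=1/d$ imposes no restriction.

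Earlier work has followed two directions. The first ignores the covariance. The correction of Benjamini and Yekutieli (2001) gives $F\asymp\log d$, and the shape functions of Blanchard and Roquain (2008) give $F\asymp\log(e/\theta)$. For $z$-tests, Wei (2026) proved a dimension-free FDR bound for BH, which gives $F\lesssim\log(1/\alpha)$.

The second direction uses the covariance. The shifted BH methods of Sarkar and Zhang (2025) and Ghosh and Sarkar (2025) are valid for every correlation matrix, but their loss can be a power of $d$ (Remark 2). Ghosh and Sarkar (2026) give further covariance-specific bounds. The conditional calibration of Fithian and Lei (2022) is also valid for every correlation matrix. It dominates BH under a positive dependence condition, while in general its guarantee is to dominate the Benjamini–Yekutieli procedure. Stronger results are available for special structures, such as nonnegative correlations (Ramdas, 2026) and decaying correlations (Shang and Guo, 2026).

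The present paper obtains, for every correlation matrix and for both $z$- and $t$-tests,
$$F\lesssim\log\log\frac1{\alpha\theta}.$$
This is the logarithm of the sum of the two earlier factors, $\log(1/\theta)$ and $\log(1/\alpha)$. When $\theta$ is a fixed power of $\alpha$, it is an exponential improvement on both, uniformly in $d$.

We also prove that 90% cannot be raised to 100%. Lei's lower bound extends, up to a constant, from BH to every procedure that contains BH, however that procedure uses the covariance. Thus adding rejections cannot remove the inflation of BH, whereas allowing a small fraction of deletions reduces it to a doubly logarithmic factor.

The construction rests on a geometric fact. Any set of statistics splits into a few *coherent* groups, in which each member has almost nonnegative average correlation with its group. As one member becomes more significant, the average of its group can hardly decrease. This takes the place of positive dependence.

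Section 2 develops the two basic tools, and Section 3 gives the procedure and the main theorem. Section 4 treats variable selection, and Section 5 gives the lower bound.

## 2 Methodological Foundation

Let $T_1,\dots,T_d$ be test statistics with a common continuous symmetric null distribution. Put $p(t)=\Pr(|T_i|\ge t)$ under the null, and $P_i=p(|T_i|)$. BH at level $q$ makes
$$R_q=\max\{r:\#\{i:P_i\le qr/d\}\ge r\}$$
rejections, with rejection set $\mathrm{BH}_q=\{i:P_i\le qR_q/d\}$. Let $I_0$ be the set of true nulls and $d_0=|I_0|$. A procedure with rejection set $\delta$ has
$$\mathrm{FDR}=\sum_{i\in I_0}E\left[\frac{\mathbf 1(i\in\delta)}{|\delta|}\right],\qquad 0/0=0.\tag{1}$$

Following Fithian and Lei (2022), we bound the $i$th term conditionally on a statistic that is independent of $T_i$ and, together with $T_i$, determines all the test statistics. The number of rejections then becomes a function of $T_i$. The next condition limits how far this function may fall as $T_i$ grows.

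**Condition 1.** A set $\mathcal T\subset[0,\infty)$ and a function $N$ satisfy the condition with constants $a>0$ and $\Delta\ge1$ if
$$N(t)\ge\frac{p(t)}a\quad\text{and}\quad N(t)\ge\frac{p(t_0)}{a\Delta}\qquad\text{for all }t_0\le t\text{ in }\mathcal T.$$

**Lemma 1.** *Under Condition 1, a null statistic satisfies*
$$E\left[\frac{\mathbf 1(T_i\in\mathcal T)}{N(T_i)}\right]\le\frac a2(1+\log\Delta).$$

*Proof.* Let $u_0=\sup_{\mathcal T}p$. On $\mathcal T$ we have $N(t)\ge\max\{p(t),u_0/\Delta\}/a$. The expectation is therefore at most $\frac a2\int_0^{u_0}du/\max(u,u_0/\Delta)$, which is the stated bound. ∎

The second tool supplies the coherent groups. Its extremal step is in the spirit of the sign lemma of Bang (1951).

**Lemma 2.** *Let $u_1,\dots,u_n$ be unit vectors and let $H\ge1$ be an integer. The indices can be partitioned into at most $H+1$ classes such that, for every class $B$ and every $i\in B$,*
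$$\Big\langle u_i,\sum_{j\in B}u_j\Big\rangle\ge-(3/4)^{H/2}\,n .$$

*Proof.* Choose $B_1,B_2,\dots$ successively until no index remains. At step $s$, let $B_s$ maximize the norm of $v_s=\sum_{j\in B_s}u_j$ over all subsets of the remaining indices. For $i\in B_s$, the inequality $\|v_s-u_i\|\le\|v_s\|$ gives $\langle u_i,v_s\rangle\ge1/2$.

Put $E_s=\sum_{r\ge s}\|v_r\|^2$. Every signed sum $\sum_{r\ge s}\pm v_r$ is a difference of two subset sums available at step $s$, so its norm is at most $2\|v_s\|$. Averaging its square over the signs gives $E_s\le4\|v_s\|^2$. Hence $E_{s+1}\le\frac34E_s$. Also $E_1\le n^2$.

Keep $B_1,\dots,B_H$ and merge the other classes. The sum over the merged class has norm at most $\|v_{H+1}\|\le(3/4)^{H/2}n$, which proves the claim for that class. ∎

## 3 Two-Sided Tests of Correlated Gaussian Means

Let $X\sim N_d(\mu,\eta^2\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix. We test $\mu_i=0$ against $\mu_i\ne0$ for $i=1,\dots,d$, in the two settings of Ghosh and Sarkar (2025). Without loss of generality $\eta=1$.

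**Setting 1 (Known variance).** The statistics are $T_i=X_i$.

**Setting 2 (Unknown variance).** An independent $V\sim\eta^2\chi^2_\nu$ is available, with $\nu\ge1$. The statistics are $T_i=X_i/\sqrt{V/\nu}$.

Let $e_i$ be the $i$th coordinate vector. In Setting 1 put $S_i=X-X_i\Sigma e_i$ and $w(t)=1$. In Setting 2 put
$$S_i=\frac{\sqrt\nu\,(X-X_i\Sigma e_i)}{\sqrt{V+X_i^2}},\qquad w(t)=\sqrt{1+t^2/\nu}.$$
If $\mu_i=0$, then $S_i$ is independent of $T_i$. Indeed, $X-X_i\Sigma e_i$ is independent of $(X_i,V)$, and $V+X_i^2$ is independent of $X_i/\sqrt V$.

Given $S_i$ and $T_i=t$, the vector of statistics is $T(t)=t\Sigma e_i+w(t)S_i$. Both $w(t)$ and $t/w(t)$ are nondecreasing for $t\ge0$. Hence, for $0\le t_0\le t$,
$$T(t)=\kappa\,T(t_0)+\beta\,\Sigma e_i,\qquad \kappa=\frac{w(t)}{w(t_0)}\ge1,\quad \beta=t-\kappa t_0\in[0,t].\tag{2}$$

### 3.1 Coherent sets and witnesses

Fix $q\in(0,1/8]$, $\theta\in(0,1]$ and $\varepsilon\in(0,1/2]$, and put $\ell=\log\{1/(q\theta)\}$. We first treat the main case
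$$\ell\ge\ell_0,\qquad\varepsilon\ge1/\ell,\qquad\nu\ge\ell/2\ \text{ in Setting 2},\tag{3}$$
where $\ell_0$ is a sufficiently large absolute constant. Appendix A.2 reduces the other cases to this one or to BH itself. Define
$$H=\lceil50\log\ell\rceil,\qquad L=\frac{2(H+1)}\varepsilon\le\ell^2,\qquad J=\lceil6\log_2\ell\rceil,\qquad M=\lceil\ell^2\rceil,$$
and $\bar k=\lceil\log_2(1/\theta)\rceil\le2\ell$.

For integers $-J\le k\le\bar k+2$, let $r_k=2^k\theta d$ and define the cutoff $c_k>0$ by $p(c_k)=qr_k/d$. Write $t_*=c_{-J}$ for the largest cutoff and $g_k=c_k-c_{k+1}$ for the gaps. The following tail estimates are proved in Appendix A.1.

**Lemma 3.** *Let $A=55$. Under (3), $t_*\le A\sqrt\ell$ and $w(t_*)\le A$. Moreover, $g_k\ge1/(2A\sqrt\ell)$, and $g_j\le Ag_k$ whenever $j\le k$.*

**Definition 1.** A set $B\subset\{1,\dots,d\}$ with signs $s_j=\pm1$, $j\in B$, is *coherent* if
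$$\frac1{|B|}\sum_{j\in B}s_is_j\Sigma_{ij}\ge-\ell^{-4}\qquad\text{for every }i\in B.$$
Put $b=3At_*$. For $0\le k\le\bar k$ and $0\le m\le M+1$, a coherent set is a *$(k,m)$-witness* for $T$ if
$$|B|\ge\frac{r_k}L\qquad\text{and}\qquad\frac1{|B|}\sum_{j\in B}\min(s_jT_j,b)\ge c_k-m\ell^{-3}.$$

Coherence depends on $\Sigma$ and not on the data. By Lemma 3, $c_k-m\ell^{-3}\ge c_{k+1}>0$.

The next lemma shows that a witness survives, with one unit of extra slack, when any of its members becomes more significant.

**Lemma 4.** *Fix $i$ and $S_i$, and let $n_*$ be the number of coordinates of $S_i$ that exceed $2t_*$ in absolute value. Let $0\le t_0\le t\le t_*$.*

*(a) If BH applied to $T(t)$ has $R_q\ge\theta d$, then $R_q\ge n_*$.*

*(b) Let $B$ be a $(k,m)$-witness for $T(t_0)$ with $m\le M$, $i\in B$ and $s_i=+1$. If $n_*\le\ell^{-6}r_k$, then $B$ is a $(k,m+1)$-witness for $T(t)$.*

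*Proof.* Throughout $[0,t_*]$, the $n_*$ exceptional coordinates satisfy $|T_j|\ge t_*$, and all others satisfy $|T_j|\le t_*+2At_*\le b$.

(a) Suppose $n_*>R_q\ge\theta d$. Then $n_*$ of the $p$-values are at most $p(t_*)\le q\theta\le qn_*/d$, contradicting the definition of $R_q$.

(b) Write $z_j(t)=\min\{s_jT_j(t),b\}$. By (2), an unexceptional coordinate has
$$z_j(t)=\kappa z_j(t_0)+\beta s_j\Sigma_{ij}.$$
For an exceptional coordinate, $z_j(t)$ is at least the smaller of this expression and $b$. It therefore falls short of the expression by at most $Ab+t_*$. The exceptional coordinates form at most a fraction $n_*L/r_k\le\ell^{-4}$ of $B$.

Now average over $B$. Use coherence, $\kappa\ge1$, and the positivity of the average at $t_0$. The average decreases by at most $\ell^{-4}(Ab+2t_*)=O(\ell^{-7/2})$, which is less than $\ell^{-3}$. ∎

A witness is defined through an average, but it always contains many individually significant members.

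**Lemma 5.** *For every $(k,m)$-witness $B$ there is $y\in\{0,\dots,J\}$ such that $B_y=\{j\in B:s_jT_j\ge c_{k+2-y}\}$ satisfies*
$$|B_y|\ge\frac{2^{-y/2}}{8A}\,|B|.$$

*Proof.* With $z_j=\min(s_jT_j,b)$, the average of $z_j-c_{k+2}$ over $B$ is at least $g_{k+1}$. On the other hand,
$$z_j-c_{k+2}\le\sum_{y=0}^{J-1}g_{k+1-y}\mathbf 1(j\in B_y)+b\,\mathbf 1(j\in B_J).$$
If the claim failed for every $y$, Lemma 3 would bound the average by
$$\frac{g_{k+1}}8\sum_{y\ge0}2^{-y/2}+\frac{b\,\ell^{-3}}{8A}\le0.43\,g_{k+1}+A\ell^{-5/2}<g_{k+1},$$
a contradiction. ∎

### 3.2 The procedure

**Definition 2. Coherent BH (CBH).** All ties are resolved by a fixed rule.

1. Compute $R=R_q$. If $R<\theta d$, reject nothing and stop.
2. For $j\in\mathrm{BH}_q$ let $s_j=\operatorname{sign}(T_j)$. Apply Lemma 2 to unit vectors with inner products $s_is_j\Sigma_{ij}$. Let $G$ be the union of the classes that have at least $\varepsilon R/(H+1)$ members.
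3. Let $K_m$ be the largest $k$ for which a $(k,m)$-witness exists. Draw $m$ uniformly from $\{1,\dots,M\}$, independently of the data, and put $K=K_m$.
4. If $r_K\le\ell^6R$, put $D=\varnothing$. Otherwise take a $(K,m)$-witness $B$, and put $D=B_y$ for the smallest $y$ allowed by Lemma 5.
5. Reject $\delta=G\cup D$.

To see that $K_m$ exists, choose $k$ with $R\le r_k<2R$. Each class kept in Step 2 has at least $2R/L\ge r_k/L$ members. It is coherent because $(3/4)^{H/2}\le\ell^{-7}$ and $L\le\ell^2$. Its members satisfy $|T_j|\ge c_k$. Thus

$$\text{every class kept in Step 2 is a }(k,0)\text{-witness}.\tag{4}$$

Step 2 deletes a few BH rejections. Step 4 adds rejections when a far larger witness is present. Dependence-aware deletion from the BH set is also used by Nguyen and Fithian (2025), for dependency graphs.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider either setting, with any $d$, $\Sigma$ and $\nu\ge1$. Let $q\in(0,1/8]$, $\theta\in(0,1]$ and $\varepsilon\in(0,1/2]$, and suppose that*
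$$\frac{Cq}\varepsilon\,\log\log\frac1{q\theta}\le\alpha<1 .$$
*Then CBH, completed as in Appendix A.2 when (3) fails, has the following properties.*

*(i) $\mathrm{FDR}\le\alpha d_0/d$ for every $\mu$.*

*(ii) $|\delta\cap\mathrm{BH}_q|\ge(1-\varepsilon)R_q$ on every data set with $R_q\ge\theta d$, for every value of $m$.*

*(iii) $\delta\subset\mathrm{BH}_\alpha$.*

*Proof under (3).* Step 2 discards at most $H+1$ classes, each with fewer than $\varepsilon R/(H+1)$ members. This proves (ii).

When $R\ge\theta d$,
$$|\delta|\ge R/2\qquad\text{and}\qquad|\delta|\ge r_K/(2\ell^6).\tag{5}$$
The first bound follows from (ii), and it implies the second if $D=\varnothing$. Otherwise $|D|\ge2^{-J/2}r_K/(8AL)\ge r_K/\ell^6$.

Put $a_y=32AL\,2^{-y/2}q/d$. If $D=B_y$, then
$$P_j\le2^{2-y}qr_K/d\le a_y|D|\qquad\text{for all }j\in D.\tag{6}$$
Members of $G$ satisfy $P_j\le qR/d\le2q|\delta|/d$. Hence every member of $\delta$ has $P_j\le32ALq|\delta|/d$. Since $L=O(\varepsilon^{-1}\log\ell)$, this is at most $\alpha|\delta|/d$ for large $C$, which proves (iii).

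For (i), fix $i\in I_0$ and condition on $S_i$. We bound the contribution of $T_i>0$ to the $i$th term of (1). The contribution of $T_i<0$ is bounded in the same way after reversing all signs. There are four parts.

**Part 1: $T_i>t_*$.** A nonempty $\delta$ has at least $\theta d/2$ members. The contribution is at most $p(t_*)/(\theta d)\le q/d$.

**Part 2: $T_i\le t_*$ and $i\in G$.** Fix $m$, and let $\mathcal T$ be the set of $t\in(0,t_*]$ at which $i\in G$. Take $t_0\le t$ in $\mathcal T$, and choose $k$ with $R(t_0)\le r_k<2R(t_0)$.

If $n_*\le\ell^{-6}r_k$, then (4) and Lemma 4(b) give $K_m(t)\ge k$. If $n_*>\ell^{-6}r_k$, then Lemma 4(a) gives $R(t)>\ell^{-6}r_k$. In both cases (5) yields
$$|\delta(t)|\ge\frac{r_k}{2\ell^6}\ge\frac{d\,p(t_0)}{2q\ell^6}.$$
Also $|\delta(t)|\ge R(t)/2\ge d\,p(t)/(2q)$. So Condition 1 holds with $a=2q/d$ and $\Delta=\ell^6$. The contribution is at most $(1+6\log\ell)\,q/d$.

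**Part 3: $T_i\le t_*$, $i\in D$ and $K_m=K_{m+1}$.** Fix $m$ and $y$. Let $\mathcal T$ be the set of $t\in(0,t_*]$ at which these conditions hold and Step 4 selects the index $y$. Take $t_0\le t$ in $\mathcal T$.

At $t_0$ we have $s_i=+1$, and $r_K>\ell^6R\ge\ell^6n_*$ by Lemma 4(a). Lemma 4(b) therefore gives
$$K_m(t)=K_{m+1}(t)\ge K_m(t_0).$$
Applying (6) at both points,
$$p(t_0)\le2^{2-y}q\,r_{K_m(t)}/d\le a_y|D(t)|.$$
Thus Condition 1 holds with $a=a_y$ and $\Delta=1$. Summing over $y$, the contribution is at most $\sum_ya_y/2\le2a_0$.

**Part 4: $T_i\le t_*$, $i\in D$ and $K_m\ne K_{m+1}$.** For fixed data with $R\ge\theta d$, the sequence $K_m$ is nondecreasing in $m$ and takes values in $\{0,\dots,\bar k\}$. Hence $K_m\ne K_{m+1}$ has probability at most $\bar k/M\le2/\ell$ over the draw of $m$.

Whenever $i\in D$, (5) and (6) give
$$|\delta|\ge N(t):=\max\{p(t)/a_0,\ \theta d/2\}.$$
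This function does not depend on $m$. It satisfies Condition 1 on the whole half-line with $a=a_0$ and $\Delta=e^\ell$. The contribution is at most $(2/\ell)(a_0/2)(1+\ell)\le2a_0$.

The four parts sum to $O(Lq/d)$. Summing over $i\in I_0$ proves (i). ∎

To attain a prescribed level $\alpha$, it suffices to take
$$q=\frac{c\,\varepsilon\alpha}{\log\log\{8/(\varepsilon\alpha\theta)\}}\tag{7}$$
with a small absolute constant $c$. CBH then lies inside $\mathrm{BH}_\alpha$. Whenever $R_q\ge\theta d$, it misses at most $\varepsilon R_q$ of the rejections of $\mathrm{BH}_q$, and hence at most that many of its true discoveries.

**Remark 1.** In Setting 1, $S_i$ is independent of $T_i$ for every $\mu_i$. If $\mu_i\le0$, then $\Pr(T_i\ge t)\le p(t)/2$. Lemma 1 remains valid in this case because the majorant in its proof is nondecreasing in $t$. The same proof therefore bounds by $\alpha$ the directional FDR, in which a rejection with the wrong sign also counts as an error.

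**Remark 2.** Suppose that all correlations equal a fixed $\rho\in(0,1)$ in Setting 1. The conditional variances then share a value $\tau\to1-\rho$, and the variants GSBH1–GSBH6 of Ghosh and Sarkar (2025) coincide. On the original $p$-value scale their largest critical value is $F_\tau\{dF_\tau^{-1}(\alpha/d)\}$, where $F_\tau(u)=p\{\sqrt\tau\,p^{-1}(u)\}=u^{\tau+o(1)}$. For fixed $\alpha$ this is $d^{-\rho+o(1)}$, so their correction factor is at least $d^{\rho-o(1)}$.

## 4 Consequences for FDR-Controlled Variable Selection

Consider the linear model $Y=Z\gamma+\xi$, with a fixed $n\times d$ design $Z$ of rank $d<n$. Let $T_i$ be the usual least squares $t$-statistic for $\gamma_i=0$, and let $\Sigma$ be the correlation matrix associated with $(Z'Z)^{-1}$. With Gaussian errors this is Setting 2, with $\nu=n-d$. In fact spherical symmetry is enough.

**Corollary 1.** *Suppose that $\xi$ is spherically symmetric and $\Pr(\xi=0)=0$. Apply CBH with $\theta=1/d$ and with $q$ as in (7). For every design and every $\gamma$, the FDR is at most $\alpha d_0/d$. On every data set, CBH selects at least a fraction $1-\varepsilon$ of the variables selected by BH at level $q$.*

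*Proof.* Theorem 1 uses only the null distribution of $T_i$, its independence from $S_i$, and the algebraic identity (2). Suppose $\gamma_i=0$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection of $\xi$ onto the span of the columns other than the $i$th.

The statistic $T_i$ depends only on the direction of $\xi_2$, while $S_i$ depends only on $(\xi_1,\|\xi_2\|)$. By spherical symmetry, that direction is uniform and independent of this pair. So $T_i$ has the $t_\nu$ distribution and is independent of $S_i$. ∎

Thus the $\log d$ correction for least squares $t$-tests can be replaced by one of order $\log\log(d/\alpha)$, for every design. The result needs only $n>d$ and is exact with unknown noise variance. The knockoff-assisted procedures of Sarkar and Tang (2022) and Ghosh and Sarkar (2025) are built for $n\ge2d$.

## 5 The Cost of Retaining Every BH Rejection

One might hope to keep all of $\mathrm{BH}_q$ and use $\Sigma$ to find enough further true discoveries to dilute its errors. The next theorem rules this out.

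**Theorem 2.** *There are absolute constants $c,q_0>0$ with the following property. For every $q\le q_0$ and $d\ge q^{-10}$, there is a positive definite correlation matrix $\Sigma$ such that, in Setting 1, every procedure with $\delta\supset\mathrm{BH}_q$ whenever $R_q\ge q^9d$ satisfies*
$$\sup_\mu\mathrm{FDR}\ge c\,q\sqrt{\log(1/q)}.$$
*The procedure may be randomized and may depend on $\Sigma$.*

For the same $\Sigma$, Theorem 1 with $\theta=q^9$ retains any fixed fraction less than one of $\mathrm{BH}_q$, with FDR of order at most $q\log\log(1/q)$. Taking $q=d^{-1/10}$ shows that a correction valid at all levels must be of order at least $\sqrt{\log d}$ if every BH rejection is to be kept.

The proof is in Appendix B. It borrows from Dobriban (2026) and Lei (2026) the device of signals that steer the BH threshold through a common factor. The new step hides these signals among blocks that are null under other plausible means. A procedure then cannot safely reject them to dilute its errors.

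## 6 Concluding Remarks

With the covariance known up to scale, finite-sample FDR control for two-sided Gaussian tests is compatible with keeping nearly all BH rejections at a level reduced by a doubly logarithmic factor. No assumption on the signs or sizes of the correlations is needed. Keeping all of the rejections is exponentially more expensive.

The results describe what is attainable, and CBH is not yet a practical algorithm. Its constants are large, and Steps 2 and 3 are combinatorial searches. For $z$-tests, the bound of Wei (2026) remains better when $\log(1/\theta)$ exceeds every fixed power of $1/\alpha$. We have not proved that the doubly logarithmic factor is necessary. Whether a constant factor suffices for fixed $\varepsilon$ remains open.

## References

Bang, T. (1951). A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 990–993.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

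Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.

Ghosh, D. and Sarkar, S. K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

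Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. Preprint.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Sarkar, S. K. and Tang, C. Y. (2022). Adjusting the Benjamini–Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. *Biometrika* 109, 1149–1155.

Sarkar, S. K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. *J. Statist. Plann. Inference* 236, 106238.

Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

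## Appendix A

### A.1 Proof of Lemma 3

Let $h=-p'/p$. We use the following facts about normal and $t$ tails.

**Result 1.** *For $t\ge0$:*

*(i) $p(t)\le e^{-t^2/2}$ in Setting 1, and $p(t)\le w(t)^{-\nu}$ in Setting 2;*

*(ii) $h(t)w(t)$ is nondecreasing;*

*(iii) $h(t)\le t+1$.*

*Proof.* These are standard in Setting 1. In Setting 2, $U=\operatorname{arsinh}(T_i/\sqrt\nu)$ has null density proportional to $\cosh^{-\nu}u$, and $\cosh u=w(t)$. The inequality $\cosh(u+s)\ge\cosh u\cosh s$ for $u,s\ge0$ gives (i).

The density of $U$ is log-concave, so its hazard $\sqrt\nu\,w(t)h(t)$ is nondecreasing. This is (ii).

Finally,
$$\cosh^{-\nu}(u+s)\ge\cosh^{-\nu}(u)\exp(-s\nu\tanh u-\nu s^2/2).$$
Integrating over $s\ge0$ and using the normal case of (iii) bounds the hazard of $U$ by $\nu\tanh u+\sqrt\nu\le\sqrt\nu(t+1)$. This gives (iii). ∎

Under (3), $p(t_*)=q\theta2^{-J}\ge e^{-2\ell}$. In Setting 1 it follows that $t_*^2\le4\ell$. In Setting 2 it follows that $w(t_*)\le e^{2\ell/\nu}\le e^4<A$, and by convexity
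$$t_*^2\le\nu(e^{4\ell/\nu}-1)\le(e^8-1)\ell/2\le A^2\ell .$$

Each gap satisfies $\int_{c_{k+1}}^{c_k}h=\log2$. Part (iii) gives $g_k\ge\log2/(t_*+1)\ge1/(2A\sqrt\ell)$. Part (ii) gives $h(t')\ge h(t)/A$ for $t\le t'\le t_*$, and hence $g_j\le Ag_k$ for $j\le k$. ∎

### A.2 The remaining cases of Theorem 1

**Case 1: $\ell<\ell_0$ or $\varepsilon<1/\ell$.** Reject $\mathrm{BH}_q$ if $R_q\ge\theta d$, and nothing otherwise. Properties (ii) and (iii) are immediate. A rejected $p$-value is at most $q$, so Condition 1 holds with $N=R_q$, $a=q/d$ and $\Delta=1/\theta$. The FDR is at most $q(1+\ell)d_0/d$. This suffices because $1+\ell=O(\varepsilon^{-1}\log\ell)$ in the present case.

**Case 2: Setting 2 with $\nu<\ell/2$, outside Case 1.** Put $\theta'=e^{-2\nu}/q>\theta$. If $R_q<\theta'd$, reject $\mathrm{BH}_q$. Otherwise, which can happen only if $\theta'\le1$, use the procedure with $\theta'$ in place of $\theta$. Its parameter is $\ell'=2\nu<\ell$, so it is covered by (3) or by Case 1. Properties (ii) and (iii) follow, and it remains to bound the FDR on $\{R_q<\theta'd\}$.

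By Result 1(iii), $p(\sqrt\nu)\ge e^{-\nu/2-\sqrt\nu}\ge e^{-2\nu}$. So on this event the BH cutoff $c$ for the statistics exceeds $\sqrt\nu$. Suppose that $i$ is rejected on this event at $T_i=t_0\ge c$, and let $t\ge t_0$. By (2), each coordinate rejected at $t_0$ satisfies
$$|T_j(t)|\ge\kappa c-\beta=\kappa(c+t_0)-t .$$
The right side is convex in $t$ and equals $c$ at $t_0$. Its derivative there is $(t_0c-\nu)/(\nu+t_0^2)\ge0$. It therefore stays at least $c$, and $R_q(t)\ge R_q(t_0)$.

Condition 1 now holds with $a=q/d$ and $\Delta=1$. The event adds at most $qd_0/d$ to the FDR, which is absorbed by enlarging $C$. ∎

## Appendix B

### Proof of Theorem 2

Notation in this appendix is local. Constants are absolute, $q$ is sufficiently small, and $\phi$ and $\bar\Phi$ are the standard normal density and upper tail.

**The model.** Put $s=\sqrt{2\log(1/q)}$, $\rho=1/10$, $\sigma=\sqrt{1-\rho^2}$ and $L=\lfloor\rho s\rfloor$. For $l=1,\dots,L$ define
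$$y_l=2\rho s+l-1,\quad z_l=\frac{y_l}\rho,\quad a_l=\sigma z_l,\quad n_l=\Big\lceil\frac{d\,p(z_l)}q\Big\rceil,\quad N_l=\Big\lfloor\frac d{2Ln_l}\Big\rfloor .$$
Then $[y_l,y_l+1]\subset[2\rho s,3\rho s]$. The normal tail estimate $p(z)\asymp e^{-z^2/2}/z$ gives
$$d\,p(z_l)\ge q^{-1/2},\qquad n_l\ge q^9d,\qquad n_{l+1}\le n_l/2,\qquad N_l\asymp qe^{z_l^2/2}.$$

Group $l$ consists of $N_l$ blocks of $n_l$ coordinates each. All coordinates of a block take the common value
$$Y=2\rho y_l+\rho Z+\sigma U,\qquad U=a_l\xi+e,$$
where the block has its own $\xi\sim\mathrm{Bernoulli}(1/N_l)$ and $e\sim N(0,1)$. The remaining coordinates, at least $d/2$ of them, are *singletons* $Y_j=\rho Z+\sigma e_j$ with $e_j\sim N(0,1)$. The variable $Z$ and all the $\xi$'s and $e$'s are independent.

In model $0$, let $Z\sim N(0,1)$. In model $l\ge1$, let $Z\sim N(-2y_l,1)$. Given the $\xi$'s, every model is Gaussian with the same correlation matrix $\Sigma_0$. The singletons are null in model $0$. The blocks of group $l$ with $\xi=0$ are null in model $l$.

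The observed vector is $X=\sqrt{1-\omega^2}\,Y+\omega\zeta$, with an independent $\zeta\sim N_d(0,I)$. Its correlation matrix $\Sigma=(1-\omega^2)\Sigma_0+\omega^2I$ is positive definite, and its null sets are those of $Y$. We choose $\omega>0$ at the end.

**Reduction to weights.** Let $\alpha=\sup_\mu\mathrm{FDR}$, and write $y=-Z$. The likelihood ratio of model $k$ to model $0$ is $e^{2y_k(y-y_k)}$. Given $Z$, the $U$'s, the singletons and $\zeta$, a block of group $k$ has $\xi=0$ with probability
$$\pi=\Big\{1+\frac{e^{a_kU-a_k^2/2}}{N_k-1}\Big\}^{-1}.$$
Give each singleton the weight $W_j=1$, and each coordinate of such a block the weight $W_j=L^{-1}e^{2y_k(y-y_k)}\pi$. Adding the FDR in model $0$ to the average FDR in models $1,\dots,L$ gives
$$2\alpha\ge E_0\Big[\frac1{|\delta|}\sum_{j\in\delta}W_j\Big].\tag{8}$$

Fix $l$ and condition on a value $y\in[y_l,y_l+1]$. Put $\lambda=c_0qe^{y^2/2}$ with a small constant $c_0\le1$, so that $\lambda\le q^{0.91}$. Call a coordinate or block *cheap* if its weight is below $\lambda$. Singletons are never cheap.

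If $\pi\ge\sqrt q$, the weight is at least $L^{-1}e^{-6\rho^2s^2}\sqrt q=q^{0.62}/L\ge\lambda$. A cheap block therefore has $\pi<1/2$, so
$$\Pr(\text{cheap})\le2\Pr(\xi=1,\ \text{cheap})=\frac2{N_k}\Pr(\text{cheap}\mid\xi=1).\tag{9}$$
We now exhibit three conditionally independent events, each of probability bounded away from zero.

**Event 1: at least $\lambda n_l$ singletons lie below $-z_l$.** Their number is binomial with mean at least
$$\frac d2\,\bar\Phi\Big(\frac{z_l-\rho y}\sigma\Big)\asymp d\,p(z_l)e^{y^2/2}\asymp n_l\,qe^{y^2/2}.$$
This mean is large. For small $c_0$, the event has probability at least $1/2$.

**Event 2: no block in a group $k<l$ is cheap.** Put $t=y-y_k$, so that $1\le l-k\le t\le y_k/2$. If $U\le a_k+\rho t/(2\sigma)$, then
$$a_kU-\frac{a_k^2}2\le\frac{z_k^2-y_k^2+y_kt}2 .$$
Since $N_k\asymp qe^{z_k^2/2}$, this gives $\pi\gtrsim q\exp\{(y_k^2-y_kt)/2\}$. The weight is then at least a constant multiple of
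$$L^{-1}qe^{y^2/2}e^{t(y_k-t)/2}\ge L^{-1}e^{y_k/4}\,qe^{y^2/2},$$
and so exceeds $\lambda$.

By (9), the expected number of cheap blocks in group $k$ is therefore at most $2\bar\Phi\{\rho(l-k)/2\}$. These numbers have a bounded sum over $k<l$. The blocks are independent, and each is cheap with probability at most $1/2$. Hence the event has probability bounded away from zero.

**Event 3: some block of group $l$ exceeds $z_l$, and groups $k\ge l$ contain at most $100n_l$ cheap coordinates.** A block of group $l$ with $\xi=1$ has the value $z_l-\rho(y-y_l)+\sigma e$, which exceeds $z_l$ when $e>1$. So the first requirement holds with probability at least $1-e^{-\bar\Phi(1)}>0.14$.

By (9), the expected number of cheap coordinates in groups $k\ge l$ is at most $2\sum_{k\ge l}n_k\le4n_l$. By Markov's inequality, the second requirement fails with probability at most $0.04$. The event has probability at least $0.1$.

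**Conclusion.** Suppose that the three events occur, and that the strict inequalities in Events 1 and 3 hold for $X$ as well as for $Y$. At least $n_l$ of the $p$-values are then at most $p(z_l)\le qn_l/d$. Thus $R_q\ge n_l\ge q^9d$, and $\delta$ contains the singletons of Event 1. Consequently
$$\sum_{j\in\delta}W_j\ge\lambda n_l\qquad\text{and}\qquad\sum_{j\in\delta}W_j\ge\lambda(|\delta|-100n_l).$$
Together these give $|\delta|^{-1}\sum_{j\in\delta}W_j\ge\lambda/101$.

The event used here does not depend on the procedure, and $X\to Y$ as $\omega\to0$. We may therefore fix a single sufficiently small $\omega$ for which (8) yields, for every procedure in the theorem,
$$\alpha\gtrsim\sum_{l=1}^L\int_{y_l}^{y_l+1}qe^{y^2/2}\phi(y)\,dy=\frac{qL}{\sqrt{2\pi}}\asymp q\sqrt{\log(1/q)}.\qquad∎$$
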